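\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[title]{appendix}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ch}{\hat{\mathcal{C}}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\allowdisplaybreaks

\title{Instance-optimal Goodness-of-fit Test for Latent Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Latent block models divide the rows and columns of a data matrix into clusters. The spectral test for the numbers of these clusters is justified when the clusters can be recovered exactly, which leaves open how much data the numbers themselves require. We answer this question, up to a constant factor, for every model with exponential-family entries, parameters in a compact set, and cluster proportions bounded below. We construct a polynomial-time test that is valid in finite samples without any separation or consistency assumption. It is optimal at each individual alternative: if any test, even one that knows the alternative and has unlimited running time, detects it from an $\ell\times\ell$ matrix, then our test detects it from a $C\ell\times C\ell$ matrix. The same holds for every other hypothesis about the model. The main step is to show that finitely many colored tree densities decide whether two block models are statistically distinguishable, at all signal strengths. Consequently, for generic block patterns, counting the clusters needs polynomially less data than finding them. In an example with block contrasts of size $\delta$, counting needs order $\delta^{-8/5}$ rows and columns, whereas exact recovery needs more than order $\delta^{-2}$.
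\end{abstract}

\section{Introduction}

A latent block model (LBM) \cite{Govaert2003} describes a relational data matrix, such as votes of legislators or purchases of customers, by assigning a hidden cluster to each row and to each column. The distribution of an entry depends only on the two clusters involved. The numbers $K$ and $H$ of row and column clusters are rarely known, and they are often the first thing one wants to learn.

Watanabe and Suzuki \cite{Watanabe2021} asked for a way of choosing $(K,H)$ that carries a probabilistic guarantee. They cluster the matrix, standardize the residuals, and compare the largest singular value with the Tracy--Widom law. Their theory has three limitations.
(1) The level is asymptotic, and it is proved on the assumption that every row and column is clustered correctly with probability tending to one.
(2) Power is proved against fixed alternatives and is not compared with what other tests could achieve.
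(3) Their experiments show accuracy falling as the block means approach each other, but it is not known at what point the problem itself becomes impossible.

In this study we remove these limitations. For a model $\theta$ and a null hypothesis $\Theta_0$, let $m^*(\theta,\Theta_0)$ be the smallest matrix size at which some test separates $\theta$ from $\Theta_0$. This is a demanding benchmark, since the test may be designed for the one alternative $\theta$ and may take exponential time. We prove the following.

(1) There is a polynomial-time test whose level holds at every matrix size, simultaneously for all hypothesized cluster numbers, however close the clusters are (Theorem \ref{th:level}).

(2) For every $\theta$ and $\Theta_0$, this test rejects with high probability once the matrix size exceeds a constant times $m^*(\theta,\Theta_0)$. The constant depends on neither $\theta$ nor $\Theta_0$ (Theorem \ref{th:power}). Thus ignorance of the alternative and limited computation together cost only a constant factor.

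(3) Up to constants, $m^*$ is given by a finite system of polynomial inequalities (Theorem \ref{th:formula}). For a fixed block pattern with contrast $\delta\to0$, the size needed to determine $(K,H)$ is of order $\delta^{-\gamma}$ for a rational $\gamma\le2$, and we characterize the patterns with $\gamma<2$ (Theorem \ref{th:exponent}). For the Bernoulli and Poisson designs in \cite{Watanabe2021}, $\gamma=8/5$.

The main difficulty is the lower bound (Theorem \ref{th:tv}). We must show that two block models are close in total variation whenever finitely many moments nearly agree. Both models may be far from pure noise, and each may have clusters that are separated at several different scales.

Section \ref{sec:setting} states the problem and Section \ref{sec:related} reviews related work. Section \ref{sec:test} contains the test and the main results, and Section \ref{sec:examples} computes exact rates in examples. Sections \ref{sec:discussion} and \ref{sec:conclusion} discuss limitations and conclude. The two longer proofs are in the appendices.

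\section{Problem setting and statistical model}
\label{sec:setting}

We call rows and columns \emph{vertices}, and clusters \emph{types}. Each lies on the row \emph{side} or the column side. A model is $\theta=(K,H,\pi,B)$. Its set of types $U$ is the disjoint union of $[K]$ and $[H]$, the weights $\pi_u$ sum to one on each side, and $B_{uv}=B_{vu}\in\R^q$ is given for types $u,v$ on opposite sides. Each vertex $i$ independently receives a type $g_i$ from its side according to $\pi$. Given the types, the entries
\[
A_{ij}\sim Q_{B_{g_ig_j}}
\]
are independent, where $Q_w$ is a distribution on $\R^q$ with mean $w$. We observe $n$ rows and $p$ columns, and put $m=\min(n,p)$. The law of an $\ell\times\ell$ matrix from $\theta$ is $\Pb^\ell_\theta$.

\paragraph{Assumptions.}
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item $\{Q_w\}$ is a minimal natural exponential family with an open natural parameter space, indexed by its mean. All $B_{uv}$ lie in a known compact subset $\Omega$ of its mean domain. This covers Bernoulli, categorical and Poisson entries. It also covers Gaussian entries with unknown block-wise means and variances, if a value $a$ is recorded as $(a,a^2)$.
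\item $\pi_u\ge\kappa$ for all $u$, where $\kappa>0$ is known. Hence $K,H\le L:=\lfloor1/\kappa\rfloor$.
\end{enumerate}
Let $\Theta$ be the set of all such models. Nothing is assumed about the rank of $B$ or the distances between its rows or columns. All bounds are uniform over $\Theta$, so the model may vary with $m$.

For given $(K_0,H_0)$, the hypotheses are
\[
\mathrm{(N)}:\ K\le K_0\ \text{and}\ H\le H_0,\qquad\qquad \mathrm{(A)}:\ K>K_0\ \text{or}\ H>H_0 .
\]
Write $\Theta(K_0,H_0)$ for the set of models satisfying (N). More generally, we allow any nonempty null set $\Theta_0\subset\Theta$. The \emph{oracle size} is
\begin{equation}\label{eq:oracle}
m^*(\theta,\Theta_0)=\min\Big\{\ell\ge1:\ \E^\ell_\theta\varphi-\sup_{\theta'\in\Theta_0}\E^\ell_{\theta'}\varphi\ge\tfrac12\ \text{for some test }0\le\varphi\le1\Big\},
\end{equation}
with $\min\emptyset=\infty$. Square matrices give the right benchmark, up to constants, when $n$ and $p$ are proportional, as in \cite{Watanabe2021}.

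We write $|\cdot|$ for the Euclidean or Frobenius norm and $|\cdot|_\infty$ for the maximum norm. Constants $C,c>0$ may change from line to line. They may always depend on the family, $\Omega$ and $\kappa$; further dependence is indicated.

\section{Relation to existing works}
\label{sec:related}

\paragraph{Tests for the number of clusters.}
The test in \cite{Watanabe2021} follows residual-based tests for symmetric block models \cite{Bickel2016,Lei2016}. Jin, Ke, Luo and Wang \cite{Jin2023} estimate the number of communities consistently when a spectral signal-to-noise ratio exceeds a multiple of $\sqrt{\log n}$. They show that this is impossible in the worst case when the ratio tends to zero. Their model allows sparsity and degree heterogeneity, which ours does not. Our guarantee concerns each model separately, and Section \ref{sec:examples} shows that generic patterns are polynomially easier than the worst case.

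\paragraph{Subgraph counts.}
Moment estimators for block models go back to \cite{Bickel2011}. Tree densities determine a graphon up to fractional isomorphism \cite{Grebik2022}, which is the source of the equitable partitions in Section \ref{sec:examples}. Against an Erd\H{o}s--R\'enyi null, Bangachev and Bresler \cite{Bangachev2025} identify the best constant-degree tests for several classes of block models, and Dan \cite{Dan2026} finds two-sample rates for degree-preserving alternatives. For particular pairs of planted models, \cite{Rush2022,Skeja2026} give lower bounds against low-degree tests. In the models of \cite{Rush2022}, counting communities is as hard as finding them. Our lower bound applies to all tests and to arbitrary pairs in $\Theta$.

The closest result we know is by Liu, Qiao, Zhang and Chen \cite{Liu2026}, who build on work of Yu and Liu cited there. They estimate the entropy of the proportions in a symmetric three-block Bernoulli model with known connectivity and a polynomially small signal-to-noise ratio. They prove that statistics of trees with at most five vertices are minimax optimal, and they also obtain a threshold $n^{-5/8}$. We treat unknown connectivity, any bounded number of clusters, every signal strength and every hypothesis. Our lower bound uses a different argument and needs no path joining the two models.

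\paragraph{Finite mixtures.}
For independent observations from a Gaussian mixture, moment fitting is optimal without separation \cite{Wu2020}, and moments characterize the Hellinger distance \cite{Doss2023}. Our results are counterparts for a matrix whose entries share hidden variables. We borrow from this literature the use of Hilbert's basis theorem \cite{Belkin2010} and of moment matrices and quadrature \cite{Lindsay1989}. Inverting moment tests to cope with weak identification is standard \cite{Stock2000}, as is the restriction to lower confidence bounds for a number of components \cite{Donoho1988}.

\paragraph{Cavity methods.}
We add one vertex at a time, as in the high-temperature cavity method \cite{Talagrand2011}. A recent use of this approach to bound the relative entropy to a null with independent edges is \cite{Huang2026}. We control posterior covariances by the decomposition of Bauerschmidt and Bodineau \cite{Bauerschmidt2019}. The new ingredient is to run the cavity recursions of two models together, in a normed algebra generated by their tree functions.

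\section{Test statistic for determining the cluster numbers}
\label{sec:test}

\subsection{Tree densities and closeness of models}

A \emph{colored kernel} consists of a finite set $X$ with two sides, nonnegative weights $\omega$ summing to one on each side, a coloring $c$ of $X$, and vectors $\Lambda_{xy}=\Lambda_{yx}\in\R^q$ that vanish when $x,y$ are on the same side. Each color belongs to one side. A \emph{tree} $F$ carries a color $c_s$ at each node $s$ and an index $r_e\in[q]$ on each edge $e$, and adjacent nodes lie on opposite sides. We write $|F|\ge0$ for its number of edges. Its density is
\begin{equation}\label{eq:density}
t(F)=\sum_{(x_s)}\ \prod_s\omega(x_s)\one\{c(x_s)=c_s\}\prod_{e=ss'}\Lambda^{r_e}_{x_sx_{s'}} .
\end{equation}
If $F$ is rooted, $\phi_F(x)$ denotes the same sum with the root variable fixed at $x$ and its weight omitted. Thus $t(F)=\sum_x\omega(x)\phi_F(x)$.

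A \emph{common coloring} of two models $\theta,\theta'$ maps each of their type sets $U,U'$ \emph{onto} the same set of colors, respecting sides. Given \emph{centers} $\bar B_{cc'}\in\Omega$ and a real number $m\ge1$, we obtain two colored kernels, with weights $\pi,\pi'$ and
\begin{equation}\label{eq:Lambda}
\Lambda_{uv}=\sqrt m\,(B_{uv}-\bar B_{c(u)c(v)}),\qquad
\Lambda'_{uv}=\sqrt m\,(B'_{uv}-\bar B_{c(u)c(v)}).
\end{equation}
Let $t,t'$ be their densities, and put $\Phi_F=(\phi_F,\phi'_F)\in\R^{U\sqcup U'}$.

\begin{lemma}\label{lm:hilbert}
There is $D=D(\kappa,q)\ge1$ such that every $\Phi_F$ is a linear combination of the $\Phi_{F'}$ with $|F'|\le D$, with coefficients that are polynomials in $(\pi,\Lambda,\pi',\Lambda')$.
\end{lemma}
\begin{proof}
Fix $U,U'$ and the coloring; up to relabeling there are finitely many choices. Treat the entries of $\pi,\Lambda,\pi',\Lambda'$ as indeterminates. The vectors $\Phi_F$ generate a submodule of a free module of finite rank over a polynomial ring. By Hilbert's basis theorem, finitely many of them generate it.
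\end{proof}

\begin{definition}\label{def:close}
The models $\theta,\theta'$ are \emph{$(m,M)$-close} if, for some common coloring and centers,
\[
|\Lambda|_\infty\le M,\qquad|\Lambda'|_\infty\le M,\qquad
|t(F)-t'(F)|\le\frac{M}{\sqrt m}\quad\text{whenever }|F|\le D .
\]
\end{definition}
The colors describe the coarse structure that a spectral method can see. The tree densities describe the finer structure within colors.

\subsection{The test}

Fix $\alpha\in(0,1)$. The test uses constants $R,M_0,t_\alpha,m_0$, which depend on $\alpha$ and are chosen in the proof of Theorem \ref{th:level}. Put $D_1=50L^2D$ and $k=\lfloor m/(D_1+2)\rfloor$. Take disjoint sets of rows $I_0,\dots,I_{D_1+1}$ and of columns $J_0,\dots,J_{D_1+1}$, each of size $k$.

\begin{enumerate}
\item \emph{Pilot fit.} For each $r\in[q]$, let $\hat P^r$ be a best rank-$L$ approximation of the submatrix of $A^r$ on $I_0\times J_0$. Draw $R$ rows $i_a$ from $I_0$ and $R$ columns $j_b$ from $J_0$, independently and uniformly. We call these \emph{landmarks}, and their $2R$ indices \emph{labels}. Put $\hat B_{ab}=\hat B_{ba}=\hat P_{i_aj_b}$.
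\item \emph{Rough labels.} Give each row $i\notin I_0$ the first label $\hat a_i=a$ minimizing $\sum_{j\in J_0}|A_{ij}-\hat P_{i_aj}|^2$. Label the columns outside $J_0$ in the same way, using the rows in $I_0$.
\item \emph{Residual tree counts.} Let $F$ be a tree with nodes $1,\dots,|F|+1$, colored by labels, with $|F|\le D_1$. Compute
\begin{equation}\label{eq:that}
\hat t(F)=k^{-|F|-1}\sum_{(v_s)}\ \prod_s\one\{\hat a_{v_s}=c_s\}\prod_{e=ss'}\sqrt m\,\big(A^{r_e}_{v_sv_{s'}}-\hat B^{r_e}_{c_sc_{s'}}\big).
\end{equation}
Here $v_s$ ranges over $I_s$ or $J_s$ according to the side of $s$, and $A_{vv'}$ is the entry where $v$ and $v'$ meet.
\end{enumerate}

The labels may be wrong for a positive fraction of the vertices. We therefore treat their joint distribution with the types as a nuisance parameter. For types $u,u'$ on the same side, let $d(u,u')=\sqrt m\max_v|B_{uv}-B_{u'v}|_\infty$. An \emph{extension} of $\theta$ consists of a side-preserving map $\tau$ from the labels onto $U$, and weights $\omega(u,a)\ge0$ on pairs of a type and a label from the same side. We require $\sum_a\omega(u,a)=\pi_u$ and
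\begin{equation}\label{eq:ext}
\sqrt m\max_{a,b}|\hat B_{ab}-B_{\tau(a)\tau(b)}|_\infty\le M_0,\qquad
\sum_{u,a}\omega(u,a)\,d(u,\tau(a))^{2D_1}\le M_0 .
\end{equation}
An extension defines a colored kernel on these pairs. The color of $(u,a)$ is $a$, and
\[
\hat\Lambda_{(u,a)(v,b)}=\sqrt m\,(B_{uv}-\hat B_{ab}).
\]
Let $t_{\theta,\omega}(F)$ be its densities. The test statistic and the confidence set are
\begin{equation}\label{eq:T}
T(\theta)=\min_{(\tau,\omega)}\ \max_{|F|\le D_1}\sqrt m\,\big|\hat t(F)-t_{\theta,\omega}(F)\big|,\qquad
\Ch=\{\theta\in\Theta:T(\theta)\le t_\alpha\}.
\end{equation}
If $m<m_0$, we set $\Ch=\Theta$. The rule is
\[
\text{reject }\Theta_0\quad\text{if}\quad\Ch\cap\Theta_0=\emptyset .
\]
The selected numbers $\hat K$ and $\hat H$ are the smallest row and column cluster numbers that occur in $\Ch$, or $1$ if $\Ch$ is empty.

The computation takes $q$ singular value decompositions and $O(m^2)$ further operations, since \eqref{eq:that} can be evaluated by summing out leaves. Suppose that $\Omega$ and $\Theta_0$ are fixed semialgebraic sets, for example an interval and $\Theta(K_0,H_0)$. The final decision then involves a bounded number of real variables and polynomial inequalities. By quantifier elimination \cite{Bochnak1998}, it takes a number of arithmetic operations that does not depend on $m$.

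\subsection{Main results}

We use Lata{\l}a's inequality \cite{Latala2005} in the following form. A matrix with at most $N$ rows and columns, and with independent centered entries whose fourth moments are at most $\sigma^4$, has expected operator norm at most $C\sigma\sqrt N$.

\begin{theorem}[Realizable case]\label{th:level}
The constants $R,M_0,t_\alpha,m_0$ can be chosen so that
\[
\Pb_\theta(\theta\in\Ch)\ge1-\alpha\qquad\text{for all }\theta\in\Theta\text{ and all }n,p .
\]
On this event no true hypothesis is rejected, and $\hat K\le K$, $\hat H\le H$.
\end{theorem}

\begin{proof}
Constants may depend on $\alpha$, and we may assume $m\ge m_0$. Let $P=(B_{g_ig_j})$ on $I_0\times J_0$. Each $P^r$ has rank at most $L$, so
\[
|\hat P^r-P^r|^2\le2L\|\hat P^r-P^r\|_\op^2\le8L\|A^r_{I_0\times J_0}-P^r\|_\op^2 .
\]
By the inequalities of Lata{\l}a and Markov, $|\hat P-P|^2\le Cm$ with probability at least $1-\alpha/6$. In that case a uniformly chosen entry of $\hat P-P$ has mean square at most $C/m$, and a uniformly chosen row or column has mean squared norm at most $C$.

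Let $\tau(a)$ be the true type of landmark $a$. Choose $R$ and $m_0$ so that, with probability at least $1-\alpha/6$, each type has frequency at least $\kappa/2$ in $I_0$ or $J_0$ and $\tau$ is onto. Apply Markov's inequality to the finitely many landmarks. With total probability at least $1-\alpha/2$, the preceding events hold, the first condition in \eqref{eq:ext} holds for a large $M_0$, and every landmark row and column of $\hat P-P$ has norm at most $C$.

Condition on such an outcome of the pilot types, pilot entries and landmarks. The pairs $(g_i,\hat a_i)$ of the other vertices are now independent, and identically distributed on each side. Call their law $\omega$. Given the types, the entries used in \eqref{eq:that} are independent of the labels.

Consider a row $i\notin I_0$ of type $u$, and write its entries in $J_0$ as their mean $x$ plus noise $\zeta$. Let $\Pi$ project onto the span of $x$ and the $R$ landmark rows of $\hat P$. The label $a=\hat a_i$ is unchanged if $\zeta$ is replaced by $\Pi\zeta$. Comparing $a$ with a landmark of type $u$ gives $|x-\hat P_{i_a\cdot}|\le C+2|\Pi\zeta|$. Hence
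\[
\sqrt{\kappa k/(2m)}\;d(u,\tau(a))\le|x-P_{i_a\cdot}|\le C+2|\Pi\zeta| .
\]
Since $\Pi$ has rank at most $R+1$, Rosenthal's inequality bounds every fixed moment of $|\Pi\zeta|$. The same argument applies to columns. Thus $(\tau,\omega)$ is an extension of $\theta$ if $M_0$ is large enough.

For any extension, the triangle inequality gives
\begin{equation}\label{eq:resid}
|\hat\Lambda_{(u,a)(v,b)}|_\infty\le M_0+d(u,\tau(a))+d(v,\tau(b)).
\end{equation}
By \eqref{eq:ext} and H\"older's inequality, a product of at most $2D_1$ such factors has bounded mean.

We have $\E\hat t(F)=t_{\theta,\omega}(F)$. Two summands in \eqref{eq:that} with no common vertex are independent. The fraction of pairs with $h\ge1$ common vertices is at most $Ck^{-h}$. Such a pair shares at most $h-1$ entries, because $F$ is a tree. Given types and labels, an unshared entry contributes a factor $\hat\Lambda^r$ to the expected product, and a shared entry contributes at most $(\hat\Lambda^r)^2+Cm$. The covariance of the pair is therefore at most $Cm^{h-1}$ in absolute value. It follows that $\Var\hat t(F)\le C/m$. Chebyshev's inequality and a union bound over the trees give $T(\theta)\le t_\alpha$ with conditional probability at least $1-\alpha/2$, for a large constant $t_\alpha$.
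\end{proof}

This proof uses only the means and the bounded moments of the entries, so the level is not affected if the exponential family is misspecified. Power rests on the next two results, proved in Appendices \ref{ap:close} and \ref{ap:tv}.

\begin{lemma}\label{lm:close}
There is $M=M(\alpha)$ such that, for every data matrix, any two elements of $\Ch$ are $(m,M)$-close.
\end{lemma}

\begin{theorem}[Indistinguishability of close models]\label{th:tv}
For every $M$ there is $C_M$ such that any two $(m,M)$-close models in $\Theta$ satisfy
\[
\TV\big(\Pb^\ell_\theta,\Pb^\ell_{\theta'}\big)\le C_M\sqrt{\ell/m}\qquad\text{for all }\ell\ge1 .
\]
\end{theorem}

\begin{theorem}[Unrealizable case, instance optimality]\label{th:power}
There is $C_\alpha$ such that, for all $\theta\in\Theta$ and all $n,p$, the following hold together with $\Pb_\theta$-probability at least $1-\alpha$.
\begin{enumerate}
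\renewcommand{\labelenumi}{(\alph{enumi})}
\item Every $\theta'\in\Ch$ satisfies $\TV(\Pb^\ell_\theta,\Pb^\ell_{\theta'})\le C_\alpha\sqrt{\ell/m}$ for all $\ell$.
\item Every hypothesis $\Theta_0$ with $m\ge C_\alpha\,m^*(\theta,\Theta_0)$ is rejected.
\item If $KH\ge2$ and $m\ge C_\alpha\,m^*(\theta,\Theta_<)$, then $(\hat K,\hat H)=(K,H)$. Here $\Theta_<=\Theta(K-1,L)\cup\Theta(L,H-1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Work on the event $\theta\in\Ch$. By Lemma \ref{lm:close} and Theorem \ref{th:tv}, (a) holds with the constant $C_M$, where $M=M(\alpha)$. Suppose that $\theta'\in\Ch\cap\Theta_0$ and $\ell=m^*(\theta,\Theta_0)<\infty$. Then \eqref{eq:oracle} gives
\[
\tfrac12\le\TV(\Pb^\ell_\theta,\Pb^\ell_{\theta'})\le C_M\sqrt{\ell/m},
\]
so $m\le4C_M^2\ell$. This proves (b). Part (c) follows from (b) and $\theta\in\Ch$.
\end{proof}

The condition in (c) is also necessary up to the constant. Suppose that an estimator based on an $\ell\times\ell$ matrix overestimates one of the cluster numbers with probability at most $1/4$ under every model, and is correct with probability at least $3/4$ under $\theta$. The event that it outputs $(K,H)$ is then a test as in \eqref{eq:oracle}, so $\ell\ge m^*(\theta,\Theta_<)$.

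\begin{theorem}[Unrealizable case, two-sided bound]\label{th:formula}
Fix a sufficiently large $M$, and let
\[
\bar m(\theta,\Theta_0)=\sup\{m\ge1:\ \theta\text{ is }(m,M)\text{-close to some }\theta'\in\Theta_0\}.
\]
There is $c_M>0$ such that $c_M\,\bar m(\theta,\Theta_0)\le m^*(\theta,\Theta_0)\le2\,\bar m(\theta,\Theta_0)$ for all $\theta$ and $\Theta_0$.
\end{theorem}

\begin{proof}
Take $M\ge M(1/4)$ so large that all pairs of models are $(1,M)$-close. Then $\bar m\ge1$. The lower bound follows from Theorem \ref{th:tv} as in the last proof. For an integer $m>\bar m$, apply our test with $\alpha=1/4$ to an $m\times m$ matrix. By Theorem \ref{th:level} and Lemma \ref{lm:close}, it has level at most $1/4$ and power at least $3/4$ at $\theta$. Hence $m^*\le\bar m+1$.
\end{proof}

\section{Examples: exact rates for weak block structures}
\label{sec:examples}

Let $q=1$, let $\Omega$ be an interval, and let $b_0$ be an interior point. Fix proportions $\pi$ and a $K\times H$ pattern $\Delta$ with distinct rows, distinct columns and $KH\ge2$. Let $\theta_\delta$ have block means $B=b_0+\delta\Delta$, where $\delta\downarrow0$. Constants in this section may depend on $(\pi,\Delta,b_0)$.

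For proportional $n$ and $p$, exact recovery of the clusters requires $m\delta^2\to\infty$. Indeed, given all other types, the laws of one row under two different types have Hellinger affinity at least $(1-C\delta^2)^p$.

Regard $(\pi,\Delta)$ as a kernel with one color on each side. Let $r$ be the least integer such that the functions $\phi_F$ with $|F|\le r$ span $\R^U$, with $r=\infty$ if there is none. If the weighted row means of $\Delta$ are distinct, and so are its weighted column means, then stars give $r\le\max(K,H)-1$. Thus $r$ is finite for generic patterns. The proof below shows that $r=\infty$ exactly when there is a nontrivial \emph{equitable partition}. This is a partition of each side, not all into singletons, such that $\sum_{v\in G}\pi_v\Delta_{uv}$ depends only on the cell of $u$ for every cell $G$.

\begin{theorem}[Size needed to count the clusters]\label{th:exponent}
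There is a rational $\gamma\le2$ such that $m^*(\theta_\delta,\Theta_<)\asymp\delta^{-\gamma}$. Moreover:
\begin{enumerate}
\renewcommand{\labelenumi}{(\alph{enumi})}
\item If $r<\infty$, then $\gamma\le4r/(2r+1)<2$.
\item If $r=\infty$, then $\gamma=2$.
\item If $\max(K,H)\ge3$, then $\gamma\ge8/5$.
\item If $H=1$ and $\kappa$ is small enough in terms of $(\pi,\Delta)$, then $\gamma=4(K-1)/(2K-1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\lambda=\sqrt m\,\delta$. Suppose that $\theta_\delta$ is $(m,M)$-close to $\theta'\in\Theta_<$, say with $K'<K$. Every color is used by $\theta'$, so two row types of $\theta_\delta$ share a color. This forces $\lambda\le C$, and therefore $1\le\bar m\le C\delta^{-2}$. By Definition \ref{def:close} and quantifier elimination, $\bar m$ is a semialgebraic function of $\delta$. A positive semialgebraic function is asymptotic at $0$ to a constant times a rational power \cite{Bochnak1998}. Theorem \ref{th:formula} gives the first claim.

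(a) Continue with the same $\theta'$. By Lemma \ref{lm:hilbert}, the colored densities of any fixed tree differ by at most $C/\sqrt m$. The kernels $\sqrt m(B-b_0)$ and $\sqrt m(B'-b_0)$ are obtained from $\Lambda$ and $\Lambda'$ by adding the same bounded function of the colors. Expanding \eqref{eq:density} shows that their densities also differ by at most $C/\sqrt m$.

Choose $K$ trees, rooted on the row side and with at most $r$ edges, whose functions for $\Delta$ are linearly independent. The entries of their Gram matrix in $L^2(\pi)$ are densities of trees glued at the root. For the kernel $\lambda\Delta$, its least eigenvalue is at least $c\lambda^{2r}$. For $\theta'$ the corresponding matrix is singular, as $K'<K$. Hence $\lambda^{2r}\le C/\sqrt m$, that is, $m\le C\delta^{-4r/(2r+1)}$.

For the lower bounds, suppose that a pattern $(\pi',\Delta')$ has proportions at least $\kappa$, has fewer clusters on some side, and matches all densities of trees with fewer than $e$ edges. At $m=\delta^{-2e/(e+1)}$ we have $\lambda\le1$ and $\lambda^e=m^{-1/2}$. The two models are then $(m,C)$-close, with one color per side and center $b_0$. Theorem \ref{th:tv} gives $\gamma\ge2e/(e+1)$. If all trees match, the choice $m=\delta^{-2}$ gives $\gamma\ge2$.

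(b) The span of all $\phi_F$ is an algebra containing the indicators of the sides. It therefore consists of the functions that are constant on the cells of some partition. The span is preserved by $f\mapsto\sum_v\pi_v\Delta_{\cdot v}f(v)$, so this partition is equitable. It is nontrivial if $r=\infty$. Conversely, by induction on the tree, every $\phi_F$ is constant on the cells of any equitable partition, and it is unchanged when the cells are merged and $\Delta$ is averaged. The merged pattern thus matches all trees.

(c) Adding a constant to both patterns preserves the matching of trees up to a given size, so assume that $\Delta$ has mean zero. Let $x_u$ and $y_v$ be its weighted row and column means. By Gaussian quadrature there are variables $x'$ and $y'$, each with at most two values, whose first three moments are those of $x$ and $y$. Their weights are at least $\kappa$. Indeed, the nodes $x'_1<x'_2$ lie in $[\min x,\max x]$, so the weight of $x'_1$ equals $\E(x-x'_2)^2/(x'_1-x'_2)^2\ge\kappa$; the other weights are handled in the same way. Put
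\[
\Delta'_{uv}=x'_u+y'_v+\eta\,x'_uy'_v .
\]
This matches all stars with at most three edges. The only other tree with at most three edges is the three-edge path. Its density is $\E[x\Delta y]$ for $\Delta$ and $\eta\,\E x^2\,\E y^2$ for $\Delta'$. Both vanish if $x$ or $y$ does, and otherwise a choice of $\eta$ makes them equal. So we may take $e=4$.

(d) Here $r=K-1$, and a tree density is a product of moments of $\Delta_u$ whose orders sum to $|F|$. Gaussian quadrature with $K-1$ nodes has positive weights and matches $2K-3$ moments. Take $\kappa$ below these weights, and use (a) and $e=2K-2$.
\end{proof}

\paragraph{The design of Watanabe and Suzuki.}
The Bernoulli and Poisson experiments in \cite[Section 5.3]{Watanabe2021} shrink the block means toward a constant. They use uniform proportions and, up to scale, the pattern
\[
\Delta=\begin{pmatrix}4&-4&-1\\-3&2&-2\\-2&-3&3\\1&4&-4\end{pmatrix}.
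\]
The column sums $y=(0,-1,-4)$ are distinct, so $1,y,y^2$ span $\R^3$. The row sums are $x=(-1,-3,-2,1)$, and $\Delta y=(8,6,-9,12)$. The quadratic through the points $(-1,8)$, $(-3,6)$, $(-2,-9)$ takes the value $138\ne12$ at $1$. Hence $1,x,x^2,\Delta y$ span $\R^4$, and $r\le2$. Parts (a) and (c) give
\[
m^*(\theta_\delta,\Theta_<)\asymp\delta^{-8/5}.
\]
For $\delta\gg m^{-5/8}$ our procedure selects $(4,3)$ with probability at least $1-\alpha$. For $\delta\ll m^{-5/8}$ no valid procedure can do so reliably. Exact clustering requires $\delta\gg m^{-1/2}$.

\section{Discussion}
\label{sec:discussion}

The results concern orders of magnitude. We have not bounded the integer $D$, and the constants from Markov's inequality, sample splitting and quantifier elimination are large. The test shows what is attainable in polynomial time, but it is not ready for use on small matrices, and we report no experiments. Section \ref{sec:examples} suggests that a few small trees may suffice in many applications.

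Some restrictions are probably unavoidable for efficient tests. Block models with several clusters are predicted to have a constant-factor gap between their statistical and computational thresholds \cite{Decelle2011}. Without a lower bound on the proportions, the class would contain planted dense submatrix problems, where a polynomial gap is conjectured.

Other restrictions may be removable. We assume independently drawn types and a bounded number of clusters, and compactness of $\Omega$ excludes sparse matrices. Sparse models and very unequal $n$ and $p$ are natural next cases.

\section{Conclusion}
\label{sec:conclusion}

We determined, up to a constant factor and for each model in the class, the matrix size needed to establish the numbers of row and column clusters of an LBM. One polynomial-time test attains this size for all models and keeps its level without recovering the clusters. The reason is that a rough spectral fit and finitely many residual tree counts detect every difference between two models that any test could detect from a matrix smaller by a constant factor.

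\begin{appendices}

\section{Proof that accepted models are close (Lemma \ref{lm:close})}
\label{ap:close}

Constants may depend on $\alpha$. For $m<m_0$ the claim is trivial, with one color per side. Otherwise, let $\theta,\theta'\in\Ch$ have extensions $(\tau,\omega)$ and $(\tau',\omega')$ attaining the minimum in \eqref{eq:T}. By \eqref{eq:ext} and \eqref{eq:resid}, for $|F|\le D_1$,
\begin{equation}\label{eq:match}
|t_{\theta,\omega}(F)|+|t_{\theta',\omega'}(F)|\le C,\qquad|t_{\theta,\omega}(F)-t_{\theta',\omega'}(F)|\le2t_\alpha/\sqrt m .
\end{equation}
These densities are colored by the noisy labels. We will remove the labeling errors by polynomial interpolation, using the same polynomials for both models.

\paragraph{Step 1: features that locate a type.}
For labels on the same side, put $\hat d(a,a')=\sqrt m\max_b|\hat B_{ab}-\hat B_{a'b}|_\infty$. By \eqref{eq:ext},
\begin{equation}\label{eq:dhat}
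\hat d(a,a')\le d(\tau(a),\tau(a'))+2M_0,
\end{equation}
and likewise for $\theta'$. For each type $u$ of either model, choose a label $s(u)$ that is mapped to $u$ by $\tau$ or $\tau'$, respectively.

Let $N_b=\{b':\hat d(b,b')\le M_1\}$, and write $\omega(N_b)$ for the weight of all pairs with label in $N_b$. The type $\tau(b)$ has weight at least $\kappa$. By \eqref{eq:ext}, \eqref{eq:dhat} and Markov's inequality, $\omega(N_b)\ge\kappa/2$ for a large constant $M_1$. For a pair $x=(u,a)$ of the first model on the side opposite to $b$, define
\[
\psi_{br}(x)=\frac1{\omega(N_b)}\sum_{y=(v,b'):\ b'\in N_b}\omega(y)\,\hat\Lambda^r_{xy}.
\]
For pairs of the second model, use $\omega'$ and $\hat\Lambda'$ in the sum, but keep the denominator $\omega(N_b)$. In the first model,
\[
\hat\Lambda^r_{xy}=\sqrt m\,(\hat B^r_{s(u)b}-\hat B^r_{ab})+O\big(1+d(v,\tau(b'))\big)\qquad(b'\in N_b),
\]
and the same holds in the second. Also $\omega'(N_b)/\omega(N_b)=1+O(m^{-1/2})$ by \eqref{eq:match}, and $\hat B$ is bounded by \eqref{eq:ext}. Hence there is a constant $M_2$ such that, in both models,
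\begin{equation}\label{eq:feature}
\big|\psi_{br}(u,a)-\sqrt m\,(\hat B^r_{s(u)b}-\hat B^r_{ab})\big|\le M_2 .
\end{equation}
Let $\psi(x)$ be the vector of all these features.

\paragraph{Step 2: the common coloring.}
Join two labels if their $\hat d$-distance is at most $2M_0+2M_2+1$. The colors are the connected components, and $c(u)$ is the component of $s(u)$. Components have bounded diameter. By \eqref{eq:dhat}, each label $a$ is joined to $s(\tau(a))$ and to $s(\tau'(a))$, so both models use every color. Pick a type $u_G$ of $\theta$ in each color $G$, and set $\bar B_{GG'}=B_{u_Gu_{G'}}\in\Omega$. By \eqref{eq:ext}, the kernels $\Lambda,\Lambda'$ in \eqref{eq:Lambda} are bounded by a constant.

\paragraph{Step 3: interpolation.}
Fix a label $a$, and let $X_a$ be the set of pairs $(u,a)$ from both models. It has at most $2L$ elements. Put $h(G,a)=1+\min_{a'\in G}\hat d(a',a)$. For $x=(u,a)$ and $\tilde x=(\tilde u,a)$ in $X_a$, \eqref{eq:feature} gives
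\begin{equation}\label{eq:sep}
h(c(u),a)\le C\max(1,|\psi(x)|_\infty),\qquad
|\psi(x)-\psi(\tilde x)|_\infty\ge1\ \text{ if }c(u)\ne c(\tilde u).
\end{equation}
Define the \emph{weight} of a polynomial in $\psi$ as the sum of the absolute values of its coefficients. Weight is submultiplicative.

If $|\psi(x)|_\infty\le1$, let $\lambda_x=1$. Otherwise let $\lambda_x=\psi_j/\psi_j(x)$, where $j$ maximizes $|\psi_j(x)|$. Then $\lambda_x$ equals one at $x$ and has weight $1/\max(1,|\psi(x)|_\infty)$. If $c(\tilde u)\ne c(u)$, choose $j$ with $|\psi_j(x)-\psi_j(\tilde x)|\ge1$ and put
\[
l_{x\tilde x}=\frac{\psi_j-\psi_j(\tilde x)}{\psi_j(x)-\psi_j(\tilde x)} .
\]
This has weight at most $2+|\psi(x)|_\infty$, so $\lambda_xl_{x\tilde x}$ has weight at most $3$. The polynomial
\[
p_x=\lambda_x\prod_{\tilde x:\ c(\tilde u)\ne c(u)}(\lambda_xl_{x\tilde x})
\]
equals one at $x$ and vanishes at all pairs in $X_a$ whose type has another color. By \eqref{eq:sep}, its weight is at most $C/h(c(u),a)$. Therefore $1-\prod_{x:\,c(u)=G}(1-p_x)$ equals $\one\{c(u)=G\}$ on $X_a$. It has degree at most $2L(4L+1)\le10L^2$ and weight at most $C/h(G,a)$.

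Let $\chi_{Ga}$ be the indicator that a pair has label $a$ and a type of color $G$. We have shown that $\chi_{Ga}$ is a linear combination of rooted star functions of the extended kernel, each with at most $10L^2$ edges. The coefficients are the same in both models, and their absolute sum is at most $C/h(G,a)$.

\paragraph{Step 4: recentering.}
For pairs $x,y$ on opposite sides with types $u,v$, we have in each model
\[
\one\{c(u)=G\}=\sum_a\chi_{Ga}(x),\qquad
\Lambda_{uv}=\hat\Lambda_{xy}+\sum_{G,a,G',b}\sqrt m\,(\hat B_{ab}-\bar B_{GG'})\,\chi_{Ga}(x)\chi_{G'b}(y).
\]
The last coefficient is at most $C\,h(G,a)\,h(G',b)$ in norm, so the bounds of Step 3 cancel its size. Substitute these identities into $t(F)$ for $|F|\le D$, using that $\pi$ is the marginal of $\omega$. Each edge of $F$ is kept or deleted, and stars are attached at the nodes. This expresses $t(F)$ as a linear combination of densities of forests in the extended kernel. The coefficients have bounded absolute sum, and the same expression gives $t'(F)$. Each forest has at most $D+1$ components and at most $D+(3D+1)10L^2\le D_1$ edges. Its density is the product of the densities of its components. Thus \eqref{eq:match} yields $|t(F)-t'(F)|\le C/\sqrt m$. \qed

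\section{Proof that close models are indistinguishable (Theorem \ref{th:tv})}
\label{ap:tv}

Constants may depend on $M$. Let $N=2\ell$ be the number of vertices. We may assume $N\le\varepsilon_0m$ for a small constant $\varepsilon_0$, since otherwise the claim is trivial. In particular $m$ is large. The constants $C$ below do not increase when $\varepsilon_0$ is decreased.

\subsection{Revealing colors and linearizing the likelihood}

Revealing the color $c_i$ of each vertex can only increase the total variation distance. The color probabilities $\pi(c)$ and $\pi'(c)$ are at least $\kappa$. They are densities of one-node trees, so they differ by at most $M/\sqrt m$. The laws of the color sequence thus have relative entropy at most $CN/m$. By Pinsker's inequality, it suffices to compare the two models given an arbitrary color sequence, which we now fix.

The \emph{base law} of entry $(i,j)$ is $Q_w$ with $w=\bar B_{c_ic_j}$. Let $\Sigma_w$ be its covariance matrix and $s(a)=\Sigma_w^{-1}(a-w)$ its score. Let $z$ be $s\one\{|s|\le m^{1/8}/2\}$ minus its mean under $Q_w$. By Assumption (i), the score has uniformly bounded exponential moments near the origin. Hence $|z|\le m^{1/8}$, each fixed moment of $z$ is bounded, and $\|z-s\|_{L^2(Q_w)}\le Cm^{-1/2}$. Taylor's formula gives
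\[
\Big\|\frac{dQ_{w+h}}{dQ_w}-1-h\cdot z\Big\|_{L^2(Q_w)}\le\frac Cm\qquad\text{for }|h|_\infty\le\frac M{\sqrt m}.
\]
Write $z_{ij}=z_{ji}=z(A_{ij})$, and put $z_{ij}=0$ for vertices on the same side. Replace the conditional density of each entry, relative to its base law, by
\begin{equation}\label{eq:linear}
1+m^{-1/2}\Lambda_{g_ig_j}\cdot z_{ij}\ \in[\tfrac12,\tfrac32],
\end{equation}
and do the same with $\Lambda'$. This costs at most $C/m^2$ per entry in squared Hellinger distance, and so at most $CN/m$ in total variation. Call the resulting laws of the matrix $\Pb$ and $\Pb'$. It remains to prove
\begin{equation}\label{eq:goal}
\mathrm{KL}(\Pb\,\|\,\Pb')\le CN/m .
\end{equation}

From now on, $\E$, $\Pr$ and $\Var$ refer to the first model \emph{conditional on an arbitrary fixed assignment of true types} with the given colors. The entries are then independent. All bounds will be uniform in this assignment.

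\subsection{A normed algebra for the pair of models}

Let $\mathcal A=\R^{U\sqcup U'}$, with pointwise multiplication. For $f\in\mathcal A$, put $\pi(f)=\sum_{u\in U}\pi_uf(u)$ and $\pi'(f)=\sum_{u\in U'}\pi'_uf(u)$. Define $\mathsf T^rf(u)=\sum_{v\in U}\pi_v\Lambda^r_{uv}f(v)$ for $u\in U$, and define it in the same way on $U'$ using $\pi',\Lambda'$. We use the norm
\[
\tn f=\inf\Big\{\sum_{|F|\le D}|a_F|+\sqrt m\,|e|_\infty:\ f=\sum_{|F|\le D}a_F\Phi_F+e\Big\}.
\]
Indicators of colors have norm at most one, and
\begin{gather}
c|f|_\infty\le\tn f\le\sqrt m\,|f|_\infty,\label{eq:N1}\\
\tn{fg}\le C\tn f\,\tn g,\qquad\tn{\mathsf T^rf}\le C\tn f,\label{eq:N2}\\
|\pi(f)-\pi'(f)|\le Cm^{-1/2}\tn f .\label{eq:N3}
\end{gather}
The bounds \eqref{eq:N1} and \eqref{eq:N3} follow directly from Definition \ref{def:close}. For \eqref{eq:N2}, note that $\Phi_F\Phi_{F'}$ is either zero or the function of the two trees glued at their roots. Also, $\mathsf T^r\Phi_F$ is a sum of functions of trees with one more edge. Lemma \ref{lm:hilbert} reduces these finitely many trees to trees with at most $D$ edges, with bounded coefficients. The terms involving $e$ are handled by \eqref{eq:N1}.

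For a set $S$ of vertices, let $z_S=(z_{ij})_{i,j\in S}$. Let $\langle\cdot\rangle_S$ and $\langle\cdot\rangle'_S$ denote the posterior expectations of the types in $S$ given $z_S$, computed under the two linearized models. They are functions of the data and the colors only. For $j\in S$, define $f_j^S\in\mathcal A$ by
\[
f^S_j(u)=\langle\one\{g_j=u\}\rangle_S/\pi_u\quad(u\in U),\qquad
f^S_j(u)=\langle\one\{g_j=u\}\rangle'_S/\pi'_u\quad(u\in U').
\]
Its entries lie in $[0,1/\kappa]$. Our aim is to show that $\E\tn{f_j^S}^2$ is bounded.

Let $\Xi_S$ be the Euclidean distance from $f^S=(f^S_j)_{j\in S}$ to the closed convex set
\[
\mathcal K=\Big\{(\tilde f_j)_{j\in S}:\ \sum_j\tn{\tilde f_j}^2\le m\Big\}.
\]
Since $0\in\mathcal K$, we always have $\Xi_S^2\le CN$.

\subsection{Posterior covariances}

Let $\sigma_{iu}=\one\{g_i=u\}$. The first posterior has density proportional to $\exp(\sigma^\top W\sigma/2)$ with respect to a product measure, where
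\[
W_{(i,u),(j,v)}=\log(1+m^{-1/2}\Lambda_{uv}\cdot z_{ij}).
\]
Define $W'$ in the same way. Let $\mathcal G_S$ be the event that $\|W\|_\op\le1/8$, $\|W'\|_\op\le1/8$ and $\max_{i\in S}\sum_{j\in S}|z_{ij}|^2\le m$. For small $\varepsilon_0$,
\begin{equation}\label{eq:good}
\Pr(\mathcal G_S^c)\le Cm^{-3}.
\end{equation}
To see this, fix $u,v$, and let $i$ range over rows and $j$ over columns. These entries of $W$ are independent. They have means $O(1/m)$, fourth moments $O(m^{-2})$ and absolute values $O(m^{-3/8})$. By Lata{\l}a's inequality, this submatrix has expected norm at most $C\sqrt{N/m}$. A convex $1$-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by $t$ with probability at most $e^{-t^2/2}$ \cite[Theorem 6.10]{Boucheron2013}. So the norm exceeds its mean by a fixed amount with probability at most $\exp(-cm^{3/4})$. The matrices $W,W'$ consist of boundedly many such submatrices and their transposes. Finally, the sums of $|z_{ij}|^2$ are controlled by Hoeffding's inequality, since their means are at most $CN\le m/2$ and their terms are at most $m^{1/4}$.

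\begin{lemma}\label{lm:cov}
On $\mathcal G_S$ the following holds for either posterior, whose variance and covariance we denote by $\Var_S$ and $\Cov_S$. If $\xi=a\cdot\sigma$, and $\tilde\sigma$ is $\sigma$ minus its posterior mean, then
\[
\Var_S\xi+\sum_{i,u}\Cov_S(\xi,\sigma_{iu})^2+\sum_{i\ne j}\sum_{u,v}\Cov_S(\xi,\tilde\sigma_{iu}\tilde\sigma_{jv})^2\le C|a|^2 .
\]
\end{lemma}

\begin{proof}
We follow \cite{Bauerschmidt2019}. Since $|\sigma|^2$ is constant, we may replace $W$ by $W+I/8=V^2$, where $V$ is symmetric and $\|V\|_\op\le1/2$. Let $y$ be $V\sigma$ plus an independent standard Gaussian vector. Given $y$, the types are independent, so $\|\Cov_S(\sigma\mid y)\|_\op\le1$. The negative log-density of $y$ has Hessian $I-V\Cov_S(\sigma\mid y)V\succeq\frac34I$. For any function $\zeta$ of the types, the Brascamp--Lieb inequality \cite{Brascamp1976} gives
\[
\Var_S\langle\zeta\mid y\rangle\le\tfrac43\big\langle|V\Cov_S(\sigma,\zeta\mid y)|^2\big\rangle\le\tfrac13\big\langle\Var_S(\zeta\mid y)\big\rangle .
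\]
Tensorization of the conditional variance now yields
\begin{equation}\label{eq:poincare}
\Var_S\zeta\le\tfrac43\sum_i\big\langle(\mathrm{osc}_i\zeta)^2\big\rangle,
\end{equation}
where $\mathrm{osc}_i$ is the oscillation in $g_i$ with the other types fixed. In particular, $\Var_S(b\cdot\sigma)\le C|b|^2$ for every vector $b$.

For $\zeta=\sum_{i\ne j}\tilde\sigma_i^\top b_{ij}\tilde\sigma_j$, we have $\mathrm{osc}_i\zeta\le\sqrt2\,|\sum_{j\ne i}(b_{ij}+b_{ji}^\top)\tilde\sigma_j|$. By \eqref{eq:poincare} and the linear bound, $\Var_S\zeta\le C\sum|b_{ij}|^2$. The two covariance sums are now bounded by the Cauchy--Schwarz inequality and duality in $b$.
\end{proof}

\begin{lemma}\label{lm:var}
$\Var\Xi_S\le C$ for every $S$.
\end{lemma}

\begin{proof}
Let a superscript $(ij)$ indicate that the entry $z_{ij}$ has been replaced by an independent copy $z^*_{ij}$. The Efron--Stein inequality \cite[Theorem 3.1]{Boucheron2013} states that
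\[
\Var\Xi_S\le\sum_{(i,j)}\E\big(\Xi_S-\Xi_S^{(ij)}\big)_+^2 .
\]
The event $\mathcal G_S^c$ contributes at most $CN^3\Pr(\mathcal G_S^c)\le C$.

The distance to $\mathcal K$ is convex and $1$-Lipschitz. Hence there is a subgradient $w$, depending only on $z_S$, with $|w|\le1$ and $\Xi_S-\Xi_S^{(ij)}\le w\cdot(f^S-f^{S,(ij)})$ for all $(i,j)$. We can write $w\cdot f^S=\langle\xi\rangle_S+\langle\xi'\rangle'_S$, where $\xi$ and $\xi'$ are linear in $\sigma$ with coefficient vectors of norm at most $1/\kappa$. We treat $\xi$; the argument for $\xi'$ is identical.

The replacement multiplies the likelihood by a function $\varrho(g_i,g_j)\in[1/3,3]$, which satisfies $|\varrho-1|\le Cm^{-1/2}(|z_{ij}|+|z^*_{ij}|)$. It changes the posterior mean of $\xi$ by $\Cov_S(\xi,\varrho)/\langle\varrho\rangle_S$. After averaging over the copies, the sum of the squared changes is at most
\[
\frac Cm\sum_{(i,j)}(1+|z_{ij}|^2)\sum_{u,v}\Cov_S(\xi,\sigma_{iu}\sigma_{jv})^2 .
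\]
Up to an additive constant, $\sigma_{iu}\sigma_{jv}=\tilde\sigma_{iu}\tilde\sigma_{jv}+\langle\sigma_{jv}\rangle_S\,\sigma_{iu}+\langle\sigma_{iu}\rangle_S\,\sigma_{jv}$. On $\mathcal G_S$, apply Lemma \ref{lm:cov}. Use $|z_{ij}|^2\le m^{1/4}$ for the first term, and use $\sum_j(1+|z_{ij}|^2)\le2m$ for the other two. The display is then at most $C$.
\end{proof}

\subsection{Adding one vertex}

Fix $z_S$ and a vertex $i\notin S$. Let $\E_0$ integrate $(z_{ij})_{j\in S}$ under the product of the base laws, and let $\|\cdot\|_4$ be the corresponding $L^4$ norm. Define $Y\in\mathcal A$ by
\[
Y(u)=\Big\langle\prod_{j\in S}\big(1+m^{-1/2}\Lambda_{ug_j}\cdot z_{ij}\big)\Big\rangle_S\qquad(u\in U),
\]
and in the same way on $U'$. By \eqref{eq:linear} and Taylor's formula, any fixed integer power of one factor has $\E_0$-mean at most $1+C/m$. By independence and Jensen's inequality,
\begin{equation}\label{eq:moments}
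\text{every mixture of these products has bounded $\E_0$-moments of each fixed integer order.}
\end{equation}
This includes negative orders.

\begin{lemma}\label{lm:step}
We have $\big\|\tn Y\big\|_4^2\le C(1+\Xi_S^2)$ on $\mathcal G_S$, and $\big\|\tn Y\big\|_4^2\le Cm$ always.
\end{lemma}

\begin{proof}
The second bound follows from \eqref{eq:N1} and \eqref{eq:moments}. For the first, we use that random vectors in a Hilbert space with $\E_0[X\mid X_0]=0$ satisfy
\begin{equation}\label{eq:smooth}
\|X_0+X\|_4^2\le\|X_0\|_4^2+4\|X\|_4^2 .
\end{equation}
This follows by taking expectations in $|X_0+X|^4\le|X_0|^4+4|X_0|^2X_0\cdot X+8|X_0|^2|X|^2+3|X|^4$.

Let $(\tilde f_j)$ be the point of $\mathcal K$ nearest to $f^S$, and put
\[
\tilde Y=\prod_{j\in S}\Big(1+m^{-1/2}\sum_rz^r_{ij}\mathsf T^r\tilde f_j\Big)\in\mathcal A .
\]
Since $\dim\mathcal A\le4L$, John's theorem gives a Hilbert norm within a factor $2\sqrt L$ of $\tn\cdot$. Apply \eqref{eq:smooth} in this norm to the successive partial products. By \eqref{eq:N2} and independence, factor $j$ multiplies the squared $L^4$ norm by at most $1+C\tn{\tilde f_j}^2/m$. Since $(\tilde f_j)\in\mathcal K$,
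\begin{equation}\label{eq:Ytilde}
\big\|\tn{\tilde Y}\big\|_4\le C .
\end{equation}

We next compare $Y(u)$ and $\tilde Y(u)$ for $u\in U$; the case $u\in U'$ is the same. Put
\[
y=(m^{-1/2}\Lambda^r_{ug_j})_{j,r},\qquad\tilde y=(m^{-1/2}\mathsf T^r\tilde f_j(u))_{j,r},\qquad x=y-\tilde y .
\]
These vectors have bounded Euclidean norms. The posterior mean of $y_{jr}$ is $m^{-1/2}\mathsf T^rf^S_j(u)$, so $|\langle x\rangle_S|^2\le C\Xi_S^2/m$. By Lemma \ref{lm:cov}, the posterior covariance of $x$ has operator norm at most $C/m$. Thus, for every fixed vector $a$,
\begin{equation}\label{eq:ax}
\langle(a\cdot x)^2\rangle_S\le C|a|^2(1+\Xi_S^2)/m .
\end{equation}

The difference $Y(u)-\tilde Y(u)$ is affine in each of the independent centered vectors $z_{ij}$. Its coefficient at a multi-index $\nu$ is $\langle y^\nu\rangle_S-\tilde y^\nu$. Apply \eqref{eq:smooth} to one vector $z_{ij}$ at a time. For a constant $b$ depending only on $q$ and the fourth moments, this gives
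\[
\|Y(u)-\tilde Y(u)\|_4^2\le\sum_\nu\frac{b^{|\nu|}}{\nu!}\big(\langle y^\nu\rangle_S-\tilde y^\nu\big)^2
=\Big\langle e^{b\,y^1\cdot y^2}-e^{b\,y^1\cdot\tilde y}-e^{b\,\tilde y\cdot y^2}+e^{b|\tilde y|^2}\Big\rangle_S .
\]
Here $|\nu|$ is the total degree, and $y^1,y^2$ are independent posterior copies of $y$. The multi-indices that occur in $Y-\tilde Y$ have $\nu!=1$, and we have added the nonnegative terms for all other $\nu$.

All four exponents are bounded. Expand the exponentials around $b|\tilde y|^2$. The constant terms cancel, and the first-order terms sum to $b\,e^{b|\tilde y|^2}x^1\cdot x^2$. The right side is therefore at most
\[
C\Big(|\langle x\rangle_S|^2+\langle(\tilde y\cdot x)^2\rangle_S+\langle(x^1\cdot x^2)^2\rangle_S\Big)\le C(1+\Xi_S^2)/m,
\]
where we used \eqref{eq:ax} with $a=\tilde y$ and, conditionally on $x^2$, with $a=x^2$. By \eqref{eq:N1}, we obtain $\|\tn{Y-\tilde Y}\|_4^2\le C(1+\Xi_S^2)$. Together with \eqref{eq:Ytilde}, this proves the lemma.
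\end{proof}

Let $e_i\in\mathcal A$ be the indicator of color $c_i$, divided by $\pi(c_i)$ on $U$ and by $\pi'(c_i)$ on $U'$. The two denominators are at least $\kappa$ and differ by $O(m^{-1/2})$, so $\tn{e_i}\le C$. Under $\Pb$ and $\Pb'$, the conditional densities of the new entries given the old ones are, respectively,
\[
\rho=\pi(e_iY)\qquad\text{and}\qquad\rho'=\pi'(e_iY),
\]
relative to the base laws. By \eqref{eq:N2} and \eqref{eq:N3},
\begin{equation}\label{eq:rho}
|\rho-\rho'|\le Cm^{-1/2}\tn Y .
\end{equation}
By Bayes' formula, $f=f_i^{S\cup\{i\}}$ equals $e_iY/\rho$ on $U$ and $e_iY/\rho'$ on $U'$. Equivalently,
\[
f=\frac{e_iY}{\rho}+\frac{\rho-\rho'}{\rho}\,f\one_{U'} .
\]
Since $|f|_\infty\le1/\kappa$, the bounds \eqref{eq:N1}, \eqref{eq:N2} and \eqref{eq:rho} give $\tn f\le C\tn Y/\rho$.

Let $\rho_*$ be the density of the new entries given the fixed true types. Property \eqref{eq:moments} applies to $\rho$, $\rho'$ and $\rho_*$. By H\"older's inequality,
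\[
\E_0\big[\rho_*\tn f^2\big]+m\,\E_0\frac{(\rho-\rho')^2}{\rho'}\le C\big\|\tn Y\big\|_4^2 .
\]
Average over $z_S$, using Lemma \ref{lm:step} and \eqref{eq:good}. There is a constant $C_1$ such that
\begin{equation}\label{eq:recursion}
\E\tn{f_i^{S\cup\{i\}}}^2+m\,\E\,\E_0\frac{(\rho-\rho')^2}{\rho'}\le C_1\big(1+\E\,\Xi_S^2\big).
\end{equation}

\subsection{Closing the induction}

Let $C_2$ be the constant in Lemma \ref{lm:var}, and put $\Gamma=C_1(1+2C_2)$. Decrease $\varepsilon_0$ so that $\Gamma\varepsilon_0\le1/2$. We show by induction on $|S|$ that
\begin{equation}\label{eq:Xi}
\E\,\Xi_S^2\le2C_2 .
\end{equation}
This is trivial for $S=\emptyset$. Suppose that it holds for all smaller sets. Applying \eqref{eq:recursion} to $S\setminus\{j\}$ and $j$ gives $\E\tn{f_j^S}^2\le\Gamma$ for each $j\in S$. By Markov's inequality,
\[
\Pr(\Xi_S>0)=\Pr\Big(\sum_{j\in S}\tn{f^S_j}^2>m\Big)\le\frac{\Gamma N}m\le\frac12 .
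\]
The Cauchy--Schwarz inequality gives $(\E\,\Xi_S)^2\le\frac12\E\,\Xi_S^2$. Hence $\E\,\Xi_S^2\le2\Var\Xi_S\le2C_2$, which is \eqref{eq:Xi}.

Finally, add the $N$ vertices in any order and use the chain rule for relative entropy. Relative entropy is at most the $\chi^2$ divergence. By \eqref{eq:recursion} and \eqref{eq:Xi}, averaged over the true types, each vertex contributes at most $\Gamma/m$. This proves \eqref{eq:goal} and the theorem. \qed

\end{appendices}

\end{document}
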